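# How the Cost of Decontamination Grows with the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchard and Scott (2014) proved that the worst-class error can be minimized consistently from $L$ mutually contaminated samples, provided the unknown noise is recoverable and the classes are jointly irreducible. We determine how much data this takes as $L$ grows. Suppose that the noise levels are bounded away from one and that each class has an anchor set of mass bounded below. Suppose also that anchors and decision regions lie in known families of at most $e^V$ sets. For large $L$, $V\ge4\log L$ and small $\varepsilon$, the hardest such families require $\Theta(LV/\varepsilon^2)$ examples per class for excess worst-class error $\varepsilon$. This is $L$ times what suffices when the anchors are known and the noise is not. If the true classes are also balanced in the training data, the order is $LV/(k\varepsilon^2)$ for the mean of the $k$ largest class errors, so the factor $L$ disappears for the average error. If the anchors are single words and $V\le\sqrt L$, the order for the worst class is $L/(\varepsilon^2\log L)$.

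## 1 Introduction

In multiclass classification with label noise, a learner sees $n$ independent draws from each of the distributions

$$Q_i=\sum_{j=1}^L\pi_{ij}P_j,\qquad i=1,\dots,L.\tag{1}$$

Both the class distributions $P_j$ and the row-stochastic matrix $\Pi=[\pi_{ij}]$ are unknown. A classifier $f$ is judged by its clean errors $R_i(f)=P_i(f\ne i)$. Blanchard and Scott (2014) constructed a consistent rule for the minmax criterion $\max_iR_i(f)$. They gave no rate, and presented the criterion as one possible choice among others.

We ask how good a quantitative version of their theorem can be. We work in a favorable case, where the noise levels are bounded away from one and every class has an *anchor*: a set of substantial probability that no other class can produce. The anchors and decision regions are only known to lie in families of at most $e^V$ sets. The table gives the number of examples per class for a small excess error $\varepsilon$, when $L$ is large. Lower bounds refer to the hardest families of the given size.

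| Criterion | Anchors | Further conditions | Examples per class |
|---|---|---|---|
| worst class | known | none | $O(V/\varepsilon^2)$ |
| worst class | unknown | $V\ge4\log L$ | $\Theta(LV/\varepsilon^2)$ |
| mean of the $k$ worst | unknown | $V\ge4\log L$, balanced classes | $\Theta(LV/(k\varepsilon^2))$ |
| worst class | unknown single words | $\log(2L)\le V\le\sqrt L$ | $\Theta(L/(\varepsilon^2\log L))$ |

The factor $L$ does not come from counting the unknown entries of $\Pi$. Those entries are equally unknown in the first row of the table, and in the lower bound for the second row $\Pi$ takes only two values. The cost comes from locating the anchors. To decontaminate one class, the learner must subtract $L-1$ small contributions, each measured on the anchor of another class. A set can look like an anchor in all the other samples and fail to be one in this sample. Then all the measurements are biased in the same direction. Only a few classes can be misled in this way at once, which is why the average error escapes the cost.

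### 1.1 Motivation

The minmax criterion is used when no class may be sacrificed, and $L$ is often large. It then matters whether the required amount of data per class grows with $L$. Take a vocabulary of polynomial size, one anchor word per class, balanced classes, and polynomially many decision regions. For fixed accuracy, $O(\log L)$ noisy examples per class control the average error. Controlling the worst class can take order $L/\log L$.

### 1.2 Related Work

Without assumptions beyond irreducibility, mixture proportions cannot be estimated at any uniform rate (Blanchard et al., 2010). Scott (2015) obtained a nearly parametric rate for two samples under an anchor-set condition. Reeve and Kabán (2019) found nonparametric minimax rates for two classes. Menon et al. (2015) showed that the binary balanced error can be optimized without estimating the noise.

For more classes, Katz-Samuels et al. (2019) extended the framework of Blanchard and Scott (2014) to demixing and partial labels. Patrini et al. (2017) estimated the noise from anchor points, and de Juan et al. (2026) gave finite-sample guarantees for estimating the transition matrix through selective classification. Zhang and Agarwal (2024) treated nondecomposable criteria, given the noise matrix or an estimate of it. Work on anchor-word topic models (Arora et al., 2012; Bing et al., 2020) aims at the whole topic matrix. We know of no earlier result that determines the dependence on $L$ for classification in model (1), or that separates the worst-class error from the average error.

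Several of our tools are borrowed. Lemma 1(b) is a form of the path product inequality for inverse M-matrices (Willoughby, 1977; Johnson and Smith, 1999). Theorem 1 uses the chi-square method for mixtures (Ingster and Suslina, 2003). The logarithmic gain for anchor words is the phenomenon found for $L_1$ distance by Valiant and Valiant (2011). We use the polynomial approximation and moment matching methods of Cai and Low (2011), Wu and Yang (2016) and Jiao et al. (2018). Priors of the kind in Lemma C.3 appear in Canonne et al. (2022).

### 1.3 Outline

Section 2 gives the assumptions and reduces decontamination to two-sample mixture proportions. Section 3 establishes the rate for unknown anchor sets. Section 4 treats known anchors and anchor words, and Section 5 discusses consequences and limitations. All proofs are in the supplemental material.

## 2 Reduction to the Two-Sample Case

### 2.1 Assumptions

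A *design of size* $V\ge\log L$ consists of a measurable space $\mathcal X$, a family $\mathcal A$ of candidate anchors, and a family $\mathcal F$ of classifiers. We require that $\mathcal A$, and the family $\mathcal D=\{\{f=i\}:f\in\mathcal F,\ i\le L\}$ of decision regions, each have at most $e^V$ members. The learner knows the design.

Following Blanchard and Scott (2014), $\Pi$ is *recoverable* if it is invertible and $\Pi^{-1}$ has positive diagonal and nonpositive off-diagonal entries. Equivalently, its rows satisfy

$$\boldsymbol\pi_i=(1-\kappa_i)\boldsymbol e_i+\sum_{j\ne i}\nu_{ij}\boldsymbol\pi_j,\qquad\nu_{ij}\ge0,\quad\kappa_i=\sum_{j\ne i}\nu_{ij}<1.\tag{2}$$

Fix $\beta,\gamma\in(0,1)$ and $b\ge1$. We use three conditions.

**A1** (Noise) $\Pi$ is recoverable, and $\kappa_i\le1-\beta$ for all $i$.

**A2** (Anchors) There are disjoint $A_1,\dots,A_L\in\mathcal A$ with $P_j(A_j)\ge\gamma$ and $P_i(A_j)=0$ for $i\ne j$.

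**A3** (Balance) $\sum_i\pi_{ij}\le b$ for all $j$.

Condition **A2** implies joint irreducibility. Condition **A3** says that no true class makes up more than a fraction $b/L$ of the pooled training distribution. We assume it only where stated.

For $1\le k\le L$, let $R^{(k)}(f)$ be the mean of the $k$ largest coordinates of $R(f)=(R_i(f))_i$, and put

$$\mathcal E_k(f)=R^{(k)}(f)-\min_{g\in\mathcal F}R^{(k)}(g).$$

Thus $k=1$ gives the minmax criterion and $k=L$ the average error. A *rule* may be randomized and may return a classifier outside $\mathcal F$.

The constants $C,c>0$ may change from line to line. They are absolute in lower bounds. In upper bounds they depend only on $\beta,\gamma$, which the learner knows, and on $b$ when **A3** is assumed.

### 2.2 Pairwise Proportions

Put $d_j=\pi_{jj}$ and $H_{ij}=\pi_{ij}/d_j$. For a set $S$, write $Q(S)=(Q_i(S))_i$. Model (1) gives

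$$d_iP_i(S)=\big(H^{-1}Q(S)\big)_i,\qquad d=H^{-1}\mathbf 1.\tag{3}$$

So $H$ is all that is needed for decontamination.

**Lemma 1.** *Assume **A1**.*

*(a) We have $d_j\ge\beta$ for all $j$, and $H_{ij}\le1-\beta$ for $i\ne j$. Entrywise, $0\le H\le\Pi/\beta$ and $|H^{-1}|\le\Pi/\beta^2$.*

*(b) For every measurable $S$, $Q_i(S)\ge H_{ij}Q_j(S)$. Under **A2**, equality holds for $S=A_j$, and $Q_j(A_j)\ge\beta\gamma$.*

Under **A2**, $H_{ij}$ is therefore the two-sample mixture proportion $\kappa^*(Q_i|Q_j)=\inf_SQ_i(S)/Q_j(S)$. A single set $A_j$ attains this infimum for all $i$.

## 3 Unknown Anchor Sets

### 3.1 A Lower Bound

**Theorem 1.** *Let $L\ge48$, $V\ge4\log L$ and $1\le k\le L$. There is a design of size $V$, with $\mathcal X$ finite and $|\mathcal F|=2$, with the following property. For every $n\ge1$, every $\kappa\in(0,1/2]$ and every rule $\hat f$, some model satisfying **A1**–**A3** with $(\beta,\gamma,b)=(1-\kappa,1/3,2)$ has*

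$$\Pr\left\{\mathcal E_k(\hat f)\ge c\min\Big(\kappa,\sqrt{\tfrac{\kappa LV}{kn}}\Big)\right\}>\frac13.$$

The hard models have *common background noise* in the sense of Blanchard and Scott (2014): each row of $\Pi$ mixes $\boldsymbol e_i$ with one fixed vector. The bound holds even if the learner is given two matrices of which $\Pi$ is one, and is told all but at most $2k$ of the $Q_i$ exactly.

### 3.2 A Matching Rule

**Theorem 2.** *Fix a design of size $V$, and assume **A1** and **A2**.*

*(a) There are estimates $\hat R(f)$ such that, with probability at least $0.9$,*
$$\max_{f\in\mathcal F}\|\hat R(f)-R(f)\|_\infty\le C\sqrt{LV/n}.$$

*(b) If **A3** also holds, there are estimates satisfying the same bound in the Euclidean norm $\|\cdot\|_2$.*

Part (b) says that all the classes together share one budget $CLV/n$ of squared error. Theorem 1 shows that this budget can fall on a single class.

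The mean of the $k$ largest coordinates is $1$-Lipschitz for $\|\cdot\|_\infty$ and $k^{-1/2}$-Lipschitz for $\|\cdot\|_2$. Minimizing the estimated criterion over $\mathcal F$ therefore gives the upper half of the next statement, and Theorem 1 gives the lower half.

**Corollary 1.** *Fix $\beta<1$, $\gamma\le1/3$ and $b\ge2$. Let $L\ge48$, $V\ge4\log L$, and let $\varepsilon$ be below a constant depending on $\beta$. Consider the least $n$ such that, for every design of size $V$, some rule achieves $\mathcal E_k\le\varepsilon$ with probability at least $2/3$ in all models satisfying **A1**–**A3**. Up to constants depending on $\beta,\gamma,b$, this number is $LV/(k\varepsilon^2)$. For $k=1$ the same holds without **A3**.*

## 4 Known Anchors and Anchor Words

### 4.1 Solving (3) without Estimating the Matrix

When $n\ll L$, a row of $H$ cannot in general be estimated in $\ell_1$ norm. It is enough to estimate the products of $H$ with given vectors.

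**Definition 1.** We say that $H$ *can be applied at cost* $\Lambda$ if the following holds for every $N\ge\Lambda$ and every fixed list of at most $2e^V$ vectors $u\in[-1,1]^L$. From $N$ draws per class one can compute estimates of the vectors $Hu$ which, with probability at least $0.9$, all have sup-norm error at most $\sqrt{\Lambda/N}$.

**Proposition 1.** *Assume **A1**. If $H$ can be applied at cost $\Lambda\ge V$, then some rule has $\mathcal E_1(\hat f)\le C\sqrt{\Lambda/n}$ with probability at least $0.9$.*

**Theorem 3.** *Assume **A1** and **A2** for a design of size $V$. If the learner knows $A_1,\dots,A_L$, then some rule has $\mathcal E_1(\hat f)\le C\sqrt{V/n}$ with probability at least $0.9$.*

### 4.2 Anchor Words

In the discrete setting of topic modeling, anchors are single points. The minimax rate is then different.

**Theorem 4.** *(a) Assume **A1** and **A2** for a design of size $V\le\sqrt L$ in which $\mathcal A$ consists of singletons. Then some rule has, with probability at least $0.9$,*
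$$\mathcal E_1(\hat f)\le C\sqrt{\frac L{n\log L}}.$$

*(b) For all sufficiently large $L$ there is such a design, of size $\log(2L)$ and with $|\mathcal X|\le2L$, with the following property. For every $n$ and every rule, some model satisfying **A1**–**A3** with $(\beta,\gamma,b)=(1/2,1/3,2)$ has*
$$\Pr\left\{\mathcal E_1(\hat f)\ge c\min\Big(1,\sqrt{\tfrac L{n\log L}}\Big)\right\}>\frac13.$$

## 5 Discussion

The lower bound also separates multi-sample from two-sample mixture proportion estimation. By Proposition 3 of Blanchard and Scott (2014), $\kappa_i=\kappa^*(Q_i|\{Q_j\}_{j\ne i})$. Take $k=1$ and $\kappa=1/2$ in the proof of Theorem 1. One of the $\kappa_i$ then differs by order $\min(1,\sqrt{LV/n})$ between two families of models that no test separates reliably. In the same models, every two-sample proportion $H_{ij}$ can be estimated to within $C\sqrt{V/n}$, by (S.2) below.

The results have several limits. The upper bounds are proved for finite families $\mathcal A$ and $\mathcal D$, and we have not optimized their dependence on $\beta,\gamma,b$. The estimator in Theorem 2(b) searches over tuples of anchors, and we do not claim that it is computationally efficient. We also do not know whether that part holds without **A3**. The conclusions about the minmax criterion do not need **A3**.

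---

# Supplemental Material

Throughout, $a=\beta\gamma$, $\ell=\log L$, and $\hat Q_i$ denotes an empirical distribution. For matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are operator norms.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Equation (2) gives $d_j\ge\beta$, and $\pi_{ij}\ge\nu_{ij}d_j\ge\beta\nu_{ij}$ for $i\ne j$. It also shows that $H^{-1}=\operatorname{diag}(d)\Pi^{-1}$ has entries

$$(H^{-1})_{ii}=\frac{d_i}{1-\kappa_i},\qquad(H^{-1})_{ij}=-\frac{d_i\nu_{ij}}{1-\kappa_i}.\tag{S.1}$$

The two entrywise bounds follow.

Fix $j$. Suppose a vector $u$ satisfies $u_j\ge0$ and $u_i\ge\sum_{m\ne i}\nu_{im}u_m$ for all $i\ne j$. Then $u\ge0$, because a negative minimum at $i$ would give $u_i\ge\kappa_iu_i>u_i$.

By (2), $H_{ij}=\sum_{m\ne i}\nu_{im}H_{mj}$ for $i\ne j$, while $H_{jj}=1$. Taking $u_i=1-H_{ij}$ shows that the column is bounded by $1$. Hence $H_{ij}\le\kappa_i\le1-\beta$ for $i\ne j$.

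Also by (2), $Q_i\ge\sum_{m\ne i}\nu_{im}Q_m$. Taking $u_i=Q_i(S)-H_{ij}Q_j(S)$ proves the inequality in (b). The remaining claims follow from $Q_i(A_j)=\pi_{ij}P_j(A_j)$. ∎

## B Proofs for Section 3

### B.1 A Family of Models

Split the classes into two *target* groups $T_+,T_-$, of $s$ classes each, and $m=L-2s\ge s$ *background* classes. Pair each member of $T_+$ with a member of $T_-$. The space $\mathcal X$ consists of a private point for each target, a shared point for each pair, and a finite block $U_j$ for each background class $j$.

For a background class, $Q_j=P_j$ is uniform on $U_j$. Let $\bar P$ be the average of these $m$ distributions. For a target $t$, let $G_t$ put mass $\eta\le1/2$ on its shared point and $1-\eta$ on its private point.

Write $|\cdot|$ for the $\ell_1$ norm of a measure. For $\theta\in\{+,-\}$, take a measure on the blocks of the form

$$\mu_\theta=J_\theta+\sum_jw_{\theta j}P_j,\qquad J_\theta\ge0,\quad w_{\theta j}\ge0,\quad|\mu_\theta|\le1/2.$$

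We require that each block contain a set $A_j\in\mathcal A$, comprising half of its points, on which both $J_+$ and $J_-$ vanish. For $t\in T_\theta$, define

$$Q_t=\frac{G_t+\mu_\theta}{1+|\mu_\theta|},\qquad P_t=\frac{G_t+J_\theta}{1+|J_\theta|}.$$

Then (1) and (2) hold with $\pi_{tj}=\nu_{tj}=w_{\theta j}/(1+|\mu_\theta|)$ for background $j$. In particular, $\kappa_t\le|\mu_\theta|$. We include the private points in $\mathcal A$. Together with the $A_j$, they give **A2** with $\gamma=1/3$.

Let $\mathcal F=\{g_+,g_-\}$. The classifier $g_\theta$ labels private points and blocks by their owners, and gives each shared point to the member of its pair in $T_\theta$. For any classifier $f$, let $z_\theta(f)$ be the fraction of shared points on which $f$ agrees with $g_\theta$. Note that $z_++z_-\le1$.

Fix $0<\alpha\le10^{-3}$. A model has *type* $\theta$ if, for some distribution $\bar J\le6\bar P$,

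$$|J_\theta-\alpha\bar J|\le\alpha/100\quad\text{and}\quad|J_{-\theta}|\le\alpha/100.$$

The type is *exact* if both left-hand sides are zero.

**Lemma B.1.** *Let $f$ be any classifier with $\mathcal E_k(f)\le\alpha/60$.*

*(a) If $s=k\le L/3$, $\eta=\alpha$, and the model has type $\theta$, then $z_\theta(f)>1/2$.*

*(b) If $L\ge48$, $k>L/3$, $s=\lfloor L/6\rfloor$, $\eta=1/2$, and the model has exact type $\theta$, then $z_{-\theta}(f)>1/2$.*

*In either case, $f$ determines $\theta$.*

*Proof.* (a) Every error of $g_\theta$ is at most $1.01\alpha$, so $R^{(k)}(f)\le1.03\alpha$. Since $m\ge k$, the mean error of $f$ over the background classes is also at most $1.03\alpha$. Hence $\bar P(f\in T_\theta)\le1.03\alpha$, and

$$J_\theta(f\in T_\theta)\le6\alpha\cdot1.03\alpha+\alpha/100\le0.02\alpha.$$

The mean error of $f$ over the $k$ classes of $T_\theta$ is therefore at least

$$\frac{\alpha(1-z_\theta)+0.97\alpha}{1+1.01\alpha}.$$

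If $z_\theta\le1/2$, this exceeds $1.4\alpha$, a contradiction.

(b) Put $\epsilon=\alpha/(1+\alpha)$. Then $P_t=(1-\epsilon)G_t+\epsilon\bar J$ on $T_\theta$, and $P_t=G_t$ on $T_{-\theta}$. The classifier $g_{-\theta}$ errs only on $T_\theta$, so

$$kR^{(k)}(g_{-\theta})=s\Big(\frac{1-\epsilon}2+\epsilon\Big).$$

For $f$, we use $2s\le k$, $\sum_t\bar J(f=t)\le1$ and $1-z_\theta\ge z_{-\theta}$. Summing the errors over all targets gives

$$kR^{(k)}(f)\ge\frac s2\big[(1-\epsilon)z_{-\theta}+1-z_{-\theta}\big]+\epsilon(s-1).$$

Thus $k\mathcal E_k(f)\ge\epsilon\,[s(1-z_{-\theta})/2-1]$. We have $s\ge8$ and $s\ge L/7\ge k/7$. So $z_{-\theta}\le1/2$ would imply $\mathcal E_k(f)\ge\epsilon/56>\alpha/60$. ∎

### B.2 Proof of Theorem 1

Choose $s$ and $\eta$ as in the case of Lemma B.1 that applies to $k$. In both cases, $s\le k$ and $m\ge L/3$.

Let the blocks have size $M$, the largest power of two with $LM\le e^V$. Then $M-1\ge e^V/(4L)$. On each block, let $\sigma_1,\dots,\sigma_{M-1}$ be the nonconstant Walsh functions. They are orthogonal, take the values $\pm1$, and have mean zero. Let $\mathcal A$ consist of the private points and all the sets $\{x\in U_j:\sigma_u(x)=-1\}$. This is a design of size $V$. Set

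$$\alpha=\min\Big(\kappa,\ 10^{-3},\ \sqrt{\frac{\kappa mV}{4sn}}\Big).$$

Draw $u_1,\dots,u_m$ independently and uniformly from $\{1,\dots,M-1\}$, and let $\sigma=\sigma_{u_j}$ on $U_j$. Under hypothesis $\theta$, take

$$\mu_{-\theta}=\kappa\bar P,\qquad\mu_\theta=(\kappa+\alpha\sigma)\bar P=(\kappa-\alpha)\bar P+\alpha\bar J,\qquad\bar J=(1+\sigma)\bar P.$$

With $J_\theta=\alpha\bar J$, $J_{-\theta}=0$ and $A_j=U_j\cap\{\sigma=-1\}$, this model has exact type $\theta$. Its noise levels are at most $\kappa$, and the column sums of $\Pi$ are at most $1+2s\kappa/m\le2$. So **A1**–**A3** hold. The matrix $\Pi$ depends only on $\theta$, and the $Q_j$ of the background classes are the same in all these models.

Let $\mathbb P_\theta$ be the law of the data, averaged over $u$. Let $\mathbb P_0$ be their law when $\mu_+=\mu_-=\kappa\bar P$. These laws differ only in the $sn$ draws from $T_\theta$.

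For one such draw, the likelihood ratio is $1+\alpha\sigma/\kappa$ on the blocks and $1$ elsewhere. By orthogonality, the ratios for two choices $u,u'$ have inner product

$$1+\frac{\alpha^2Z}{\kappa(1+\kappa)m},\qquad Z=\#\{j:u_j=u_j'\}.$$

For independent $u,u'$, the variable $Z$ is binomial with parameters $m$ and $1/(M-1)$. Since $sn\alpha^2/(\kappa m)\le V/4$,

$$1+\chi^2(\mathbb P_\theta,\mathbb P_0)\le\mathbb Ee^{VZ/4}\le\exp\Big(\frac{me^{V/4}}{M-1}\Big)\le\exp\big(4L^2e^{-3V/4}\big)\le e^{1/12}.$$

Each $\mathbb P_\theta$ is thus within total variation distance $0.15$ of $\mathbb P_0$. Any test of $\theta$ therefore errs with probability at least $0.35$ under one of the two hypotheses. By Lemma B.1, some model has $\mathcal E_k(\hat f)>\alpha/60$ with probability at least $0.35$. Finally, $\alpha\ge c\min(\kappa,\sqrt{\kappa LV/(kn)})$. ∎

### B.3 Proof of Theorem 2

Put $\delta=\sqrt{V/n}$. Our estimates of the errors lie in $[0,1]$, so we may assume that $\delta$ is below a small constant. By Bernstein's inequality and a union bound, with probability at least $0.95$,

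$$|\hat Q_i(S)-Q_i(S)|\le C\big(\delta\sqrt{Q_i(S)}+\delta^2\big)\quad\text{for all }i\text{ and all }S\in\mathcal A\cup\mathcal D.$$

We work on this event.

**Step 1: the entries of $H$.** Let $\mathcal A_j=\{S\in\mathcal A:\hat Q_j(S)\ge a/2\}$. This family contains $A_j$, and each of its members has $Q_j(S)\ge a/4$. For $S\in\mathcal A_j$, put

$$r_{ij}(S)=\frac{Q_i(S)}{Q_j(S)},\qquad\hat r_{ij}(S)=\frac{\hat Q_i(S)}{\hat Q_j(S)}.$$

The denominators have relative error at most $C\delta$, and $r_{ij}\le4/a$. Hence $|\hat r_{ij}-r_{ij}|\le C(\delta\sqrt{r_{ij}}+\delta^2)$. Treating the cases $r_{ij}\le\delta^2$ and $r_{ij}>\delta^2$ separately gives $|\sqrt{\hat r_{ij}}-\sqrt{r_{ij}}|\le C\delta$.

Let $\hat H_{ij}=\min_{S\in\mathcal A_j}\hat r_{ij}(S)$. By Lemma 1(b), $H_{ij}=\min_{S\in\mathcal A_j}r_{ij}(S)$, so

$$\Big|\sqrt{\hat H_{ij}}-\sqrt{H_{ij}}\Big|\le C_1\delta\quad\text{for all }i,j.\tag{S.2}$$

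**Step 2: the numerators in (3).** Choose any $H^\circ$ that arises from a noise matrix satisfying **A1** and that satisfies (S.2) in place of $H$. One exists, since $H$ qualifies. Then

$$|H^\circ_{ij}-H_{ij}|\le2C_1\delta\Big(\sqrt{H^\circ_{ij}}+\sqrt{H_{ij}}\Big).$$

Both matrices have row sums at most $1/\beta$, so every row of $H-H^\circ$ has Euclidean norm at most $C\delta$.

Let $X=(H^\circ)^{-1}$. Lemma 1 gives $\|X\|_\infty\le\beta^{-2}$. Hence every row of $XH-I=X(H-H^\circ)$ also has Euclidean norm at most $C\delta$.

Define $\hat v_i(S)=(X\hat Q(S))_i$. By (3) and the Cauchy–Schwarz inequality, for $S\in\mathcal D\cup\{\mathcal X\}$,

$$|\hat v_i(S)-d_iP_i(S)|\le C\delta\Big(1+\sqrt{\textstyle\sum_jP_j(S)}\Big).\tag{S.3}$$

The regions $S_i=\{f=i\}$ of a classifier partition $\mathcal X$, so $\sum_{i,j}P_j(S_i)=L$. Therefore

$$\sum_i\big(\hat v_i(S_i)-d_iP_i(S_i)\big)^2\le CL\delta^2\quad\text{for all }f\in\mathcal F.\tag{S.4}$$

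Given an estimate $\hat d$ of $d$, let $\hat R_i(f)$ be $1-\hat v_i(S_i)/\max(\hat d_i,\beta)$, clipped to $[0,1]$. Then

$$|\hat R_i(f)-R_i(f)|\le\beta^{-1}\big(|\hat v_i(S_i)-d_iP_i(S_i)|+|\hat d_i-d_i|\big).\tag{S.5}$$

Take $\hat d_i=\hat v_i(\mathcal X)$. By (S.3), $\|\hat d-d\|_\infty\le C\sqrt L\,\delta$. Together with (S.4) and (S.5), this proves (a).

For (b), it remains to find $\hat d$ with $\|\hat d-d\|_2\le C\sqrt L\,\delta$.

**Step 3: a joint deviation bound.** For a fixed set $U$, Hoeffding's tail bound gives $\mathbb E\exp(n(\hat Q_i(U)-Q_i(U))^2)\le3$. The samples are independent, so

$$\Pr\{n\|\hat Q(U)-Q(U)\|_2^2>y\}\le3^Le^{-y}.$$

There are at most $(2e^V)^L$ unions of at most $L$ members of $\mathcal A$. With probability at least $0.95$, all of them satisfy $\|\hat Q(U)-Q(U)\|_2\le C\sqrt L\,\delta$. We work on this event too.

Call $\mathbf S=(S_1,\dots,S_L)$ *admissible* if the sets are disjoint and $S_j\in\mathcal A_j$ for each $j$. Define the matrices $M(\mathbf S)=[r_{ij}(S_j)]$ and $\hat M(\mathbf S)=[\hat r_{ij}(S_j)]$. For $x\in[0,1]^L$, the vector $(\hat M(\mathbf S)-M(\mathbf S))x$ equals

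$$\sum_j\frac{x_j}{\hat Q_j(S_j)}(\hat Q-Q)(S_j)+\sum_jx_j\Big(\frac1{\hat Q_j(S_j)}-\frac1{Q_j(S_j)}\Big)Q(S_j).$$

The coefficients in the first sum lie in $[0,2/a]$. By disjointness, that sum is $2/a$ times a convex combination of vectors $(\hat Q-Q)(U)$, with each $U$ a union as above. Each coordinate of the second sum is at most $C\delta\sum_jQ_i(S_j)\le C\delta$ in absolute value. Hence, for some $\Delta\le C\sqrt L\,\delta$,

$$\|(\hat M(\mathbf S)-M(\mathbf S))x\|_2\le\Delta\quad\text{for all admissible }\mathbf S\text{ and all }x\in[0,1]^L.\tag{S.6}$$

**Step 4: choosing all the anchors together.** Let $\hat{\mathbf S}$ minimize, over admissible $\mathbf S$,

$$\max_{\mathbf S'\text{ admissible}}\big\|\big(\hat M(\mathbf S)\mathbf 1-\hat M(\mathbf S')\mathbf 1\big)_+\big\|_2.$$

The true tuple $\mathbf A=(A_j)_j$ is admissible. By Lemma 1(b), $M(\mathbf A)=H$, and $M(\mathbf S)\ge H$ entrywise for every admissible $\mathbf S$. By (S.6), the objective at $\mathbf A$ is therefore at most $2\Delta$, and the same holds at $\hat{\mathbf S}$.

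Taking $\mathbf S'=\mathbf A$ and applying (S.6) twice more gives $\|(M(\hat{\mathbf S})-H)\mathbf 1\|_2\le4\Delta$. The matrix $M(\hat{\mathbf S})-H$ is nonnegative, so this bound persists when $\mathbf 1$ is replaced by any $x\in[0,1]^L$. Thus

$$\|(\hat M(\hat{\mathbf S})-H)x\|_2\le5\Delta\quad\text{for all }x\in[0,1]^L.$$

Let $\hat d$ minimize $\|\hat M(\hat{\mathbf S})x-\mathbf 1\|_2$ over $x\in[0,1]^L$. Since $Hd=\mathbf 1$, we obtain $\|H(\hat d-d)\|_2\le10\Delta$.

Under **A3**, $\Pi$ has row sums $1$ and column sums at most $b$, so $\|\Pi\|_2\le\sqrt b$. Lemma 1(a) then gives $\|H^{-1}\|_2\le\sqrt b/\beta^2$. Hence $\|\hat d-d\|_2\le C\sqrt L\,\delta$, as required. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 1

We solve (3) by Richardson iteration, with fresh data in each round. The next lemma shows that the iteration is stable in sup norm, uniformly in $L$.

**Lemma C.1.** *Assume **A1**, and put $h=\beta^3/8$ and $\varrho=(1-\beta^4/16)^{1/2}$. Then $\|(I-hH)^t\|_\infty\le2\beta^{-2}\varrho^t$ for all $t\ge0$.*

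*Proof.* By (S.1), $W=I-\beta H^{-1}$ is nonnegative. Its row sums are $1-\beta d_i\le1-\beta^2$. We have $I-hH=\phi(W)$, where $\phi(z)=1-h\beta/(1-z)$.

On the disc $|z|\le r:=1-\beta^2/2$, the number $1/(1-z)$ has real part at least $1/2$ and modulus at most $2/\beta^2$. So on this disc

$$|\phi|^2\le1-h\beta+4h^2/\beta^2=\varrho^2.$$

By Cauchy's estimate, the $i$th Taylor coefficient of $\phi^t$ has modulus at most $\varrho^tr^{-i}$. Therefore

$$\|\phi(W)^t\|_\infty\le\varrho^t\sum_{i\ge0}\Big(\frac{1-\beta^2}r\Big)^i\le2\beta^{-2}\varrho^t.\qquad∎$$

Use half of the data to estimate $Q(S)$ for all $S\in\mathcal D\cup\{\mathcal X\}$. With probability at least $0.95$, all the sup-norm errors are at most $C\sqrt{V/n}$.

Let $K$ be a large constant, chosen below. Let $T$ be the largest integer with $n\varrho^T\ge K\Lambda$. If $T<1$, the claim is trivial. Otherwise, for each $S$, start from $x^0=0$ and iterate

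$$x^t=x^{t-1}+h\big(\hat Q(S)-\widehat{Hx^{t-1}}\big),\qquad t=1,\dots,T.$$

In round $t=T-i$, the products are estimated as follows. Scale the current vectors by $1/C_0$, where $C_0=2+2\beta^{-2}$. If a scaled vector lies outside $[-1,1]^L$, stop and return an arbitrary classifier. Otherwise apply Definition 1 to $C(i+1)$ fresh batches, each of $N_i=\lfloor cn\varrho^i\rfloor$ draws per class. Take coordinatewise medians and undo the scaling.

For small $c$, all the batches fit in the second half of the data. For large $K$, we have $N_i\ge\Lambda$. Conditionally on earlier rounds, the medians miss the accuracy of Definition 1 with probability at most $2^{-i}/100$. So with probability at least $0.9$, every round that is run has a perturbation $\xi_t=\hat Q(S)-Q(S)+Hx^{t-1}-\widehat{Hx^{t-1}}$ satisfying

$$\|\xi_{T-i}\|_\infty\le C\varrho^{-i/2}\sqrt{\Lambda/n}\le C/\sqrt K.$$

Here $C$ does not depend on $K$.

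The target $x^*=H^{-1}Q(S)$ lies in $[0,1]^L$ by (3). Lemma C.1 gives

$$\|x^t-x^*\|_\infty\le2\beta^{-2}\Big(\varrho^t+h\sum_{t'\le t}\varrho^{t-t'}\|\xi_{t'}\|_\infty\Big).$$

For large $K$, induction shows that $\|x^t\|_\infty\le C_0$, so the iteration never stops early. At $t=T$, the right-hand side is at most

$$C\varrho^T+C\sqrt{\Lambda/n}\,\sum_{i\ge0}\varrho^{i/2}\le C\sqrt{\Lambda/n}.$$

We have now estimated every $d_iP_i(S)$, and also $d_i$ by taking $S=\mathcal X$, to this accuracy. Form $\hat R$ as in (S.5) and minimize $\max_i\hat R_i$ over $\mathcal F$. ∎

### C.2 Proof of Theorem 3

From $N\ge CV$ draws per class, estimate $(Hu)_i$ by $\sum_ju_j\hat Q_i(A_j)/\hat Q_j(A_j)$. With probability at least $0.95$, all the denominators have relative error at most $C\sqrt{V/N}$. The anchors are disjoint, so replacing the denominators by $Q_j(A_j)$ changes the estimate by at most $C\sqrt{V/N}$.

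What remains is the empirical mean of $\sum_ju_j\mathbf 1_{A_j}/Q_j(A_j)$. This function is bounded by $1/a$, and its $Q_i$-mean is $(Hu)_i$. Hoeffding's inequality and a union bound over $i$ and $u$ show that $H$ can be applied at cost $CV$. Proposition 1 completes the proof. ∎

### C.3 Proof of Theorem 4(a)

For bounded $L$ the claim follows from Theorem 2(a), so let $L$ be large. We first show how to estimate a minimum of Poisson means with small bias.

For $Y'\sim\operatorname{Poi}(y)$, let

$$I=[Y'-w,Y'+w]\cap[0,\infty),\qquad w=16\sqrt{\ell(Y'+\ell)}.$$

Bernstein's inequality gives $|Y'-y|\le\sqrt{8y\ell}+4\ell$ with probability at least $1-2L^{-4}$. On that event $y\in I$, and the half-length of $I$ is within absolute constant factors of $\sqrt{\ell(y+\ell)}$. We call such an interval *good*.

**Lemma C.2.** *Let $x$ range over at most $K$ indices, and let $\varphi(y)=\min_x\omega_xy_x$ with known $\omega_x\in[0,1]$. Suppose we are given good intervals $I_x$ and independent $Y_x\sim\operatorname{Poi}(y_x)$. For $L$ large in terms of $K$, there is an estimate $\hat\varphi$ with*

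$$|\mathbb E\hat\varphi-\varphi(y)|\le C\sum_x\Big(\sqrt{y_x/\ell}+1/\ell\Big),\qquad|\hat\varphi-\varphi(y)|\le CL^{1/8}\sum_x\sqrt{\ell(y_x+\ell)},$$

*where $C$ depends only on $K$.*

*Proof.* Let $I_x$ have center $o_x$ and half-length $r_x$. Write $y_x=o_x+r_x\cos\vartheta_x$, and put $\bar r=\sum_xr_x$ and $D=\lfloor c\ell\rfloor$.

The Jackson kernel is an even probability density on $[-\pi,\pi]$. It is a trigonometric polynomial of degree at most $D$, with second moment at most $C/D^2$ (DeVore and Lorentz, 1993, Chapter 7). Let the $\Theta_x$ be independent with this density, and define

$$p(y)=\mathbb E\,\varphi\big((o_x+r_x\cos(\vartheta_x+\Theta_x))_x\big).$$

This is a polynomial of degree at most $D$ in each variable $\cos\vartheta_x=(y_x-o_x)/r_x$. Since $\varphi$ is $1$-Lipschitz for the $\ell_1$ norm,

$$|p(y)-\varphi(y)|\le C\sum_x\Big(\frac{r_x|\sin\vartheta_x|}D+\frac{r_x}{D^2}\Big).$$

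The quantity $r_x^2\sin^2\vartheta_x$ is the product of the distances from $y_x$ to the two ends of $I_x\subset[0,\infty)$. It is therefore at most $\min(2r_xy_x,r_x^2)\le C\ell y_x$. So $|p(y)-\varphi(y)|$ obeys the first bound of the lemma.

On $\prod_xI_x$ we have $|p-\varphi(o)|\le\bar r$. The expansion of $p-\varphi(o)$ in products of Chebyshev polynomials has at most $(D+1)^K$ terms, with coefficients at most $2^K\bar r$ in absolute value. The absolute coefficients of a Chebyshev polynomial of degree at most $D$ sum to at most $3^D$. Hence the absolute monomial coefficients of $p-\varphi(o)$, in the variables $(y_x-o_x)/r_x$, sum to at most $C^D\bar r$.

For one coordinate, define polynomials $\psi_j$ by $\sum_j\psi_j(Y)z^j/j!=e^{-oz}(1+z)^Y$. This generating function has mean $e^{(y-o)z}$. The product of its values at $z$ and $z'$ has mean $e^{(y-o)(z+z')+yzz'}$. Hence $\mathbb E\psi_j=(y-o)^j$ and, for $j\le D$,

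$$\mathbb E\psi_j^2=\sum_{i=0}^j\binom ji^2i!\,y^i(y-o)^{2(j-i)}\le\big(|y-o|+\sqrt{jy}\big)^{2j}\le(Cr)^{2j}.$$

Replace each power $(y_x-o_x)^j$ in $p$ by $\psi_j(Y_x)$. This gives an unbiased estimate $\hat p$ of $p(y)$. By independence and Minkowski's inequality,

$$\big(\mathbb E(\hat p-\varphi(o))^2\big)^{1/2}\le C^D\bar r\le L^{1/32}\bar r,$$

provided the constant $c$ in the definition of $D$ is small enough.

Let $\hat\varphi$ be $\hat p$ clipped to the interval $\varphi(o)\pm L^{1/8}\bar r$. This gives the second bound. Clipping changes the mean by at most $L^{1/16}\bar r^2/(L^{1/8}\bar r)\le C\bar r/\ell^2$, so the first bound is preserved. ∎

We now show that $H$ can be applied at cost $CL/\ell$, which is at least $V$. Let $N\ge CL/\ell$, and split each sample into three parts.

Using the first part, define

$$\mathcal W_j=\big\{x:\{x\}\in\mathcal A,\ \hat Q_j(x)\ge a/2,\ \hat Q_j(x)>\hat Q_i(x)\text{ for all }i\ne j\big\}.$$

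These sets are disjoint, and each has at most $K=\lfloor2/a\rfloor$ elements. With probability at least $0.98$, all the empirical masses of candidate words are accurate to $C\sqrt{V/N}$. By Lemma 1, the anchor word of class $j$ satisfies $Q_j(x)-Q_i(x)\ge\beta a$, so it belongs to $\mathcal W_j$. By Lemma 1(b), the numbers

$$H'_{ij}=\min_{x\in\mathcal W_j}\frac{Q_i(x)}{\hat Q_j(x)}$$

satisfy $|H'_{ij}-H_{ij}|\le CH_{ij}\sqrt{V/N}$. Hence $\|H'-H\|_\infty\le C\sqrt{V/N}$. Condition on the first part.

From each of the other two parts, take a Poisson number of draws with mean $N/6$. The probability that some part runs out is at most $2Le^{-cN}$. For class $i$, this provides two independent families of independent Poisson counts, with means $y_x=NQ_i(x)/6$. Use the first family to form the intervals. All the intervals, over all classes, are good with probability at least $1-2KL^{-2}$. Condition on them.

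Apply Lemma C.2 on $\mathcal W_j$ with $\omega_x=a/(2\hat Q_j(x))$, and multiply the result by $12/(aN)$. This gives an estimate $\hat H_{ij}$ of $H'_{ij}$.

There are at most $KL$ candidate words, and their means $y_x$ sum to at most $N$. By the Cauchy–Schwarz inequality,

$$\sum_j|\mathbb E\hat H_{ij}-H'_{ij}|\le\frac CN\Big(\sqrt{LN/\ell}+L/\ell\Big)\le C\sqrt{\frac L{N\ell}}.$$

For fixed $i$, the $\hat H_{ij}$ are independent, because the $\mathcal W_j$ are disjoint. The squared lengths of their ranges sum to at most

$$CL^{1/4}\ell(N+L\ell)/N^2\le CL^{1/4}\ell^3/N.$$

Apply Hoeffding's inequality, with a union bound over $i$ and the listed vectors $u$. With probability at least $0.98$, all these vectors satisfy

$$\|(\hat H-\mathbb E\hat H)u\|_\infty\le C\sqrt{VL^{1/4}\ell^3/N}\le C\sqrt{\frac L{N\ell}},$$

where we used $V\le\sqrt L$. Adding the three errors shows that $H$ can be applied at cost $CL/\ell$. Proposition 1 completes the proof. ∎

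### C.4 Proof of Theorem 4(b)

**Lemma C.3.** *Let $L\ge3$, $\lambda\ge1/\ell$, $c_0=10^{-6}$ and $\tau=c_0/\sqrt{\lambda\ell}$. There are bounded nonnegative random variables $X^{(0)},X^{(1)}$ with*

$$\mathbb E|X^{(0)}-1|\le108c_0\tau,\qquad\mathbb E\big||X^{(1)}-1|-\tau\big|\le108c_0\tau,$$

*such that the mixtures $\operatorname{Poi}(\lambda X^{(0)})$ and $\operatorname{Poi}(\lambda X^{(1)})$ are within total variation distance $L^{-5/2}$.*

*Proof.* Put $r=\sqrt{\ell/\lambda}\le\ell$ and $D=\lceil8\ell\rceil\le9\ell$. Define

$$[x_-,x_+]=[\max(0,1-r),\ 1+\max(r,r^2)].$$

Then $(1-x_-)(x_+-1)=r^2$, and $\tau=c_0r/\ell\le c_0\min(1,r)$. So $(x-x_-)(x_+-x)\ge r^2/4$ whenever $|x-1|\le\tau$.

Let $\|\cdot\|$ be the sup norm on $[x_-,x_+]$. For polynomials $q$ of degree at most $D$, Bernstein's inequality states that $|q'(x)|\le D\|q\|/\sqrt{(x-x_-)(x_+-x)}$. Hence

$$|q'(x)|\le18c_0\|q\|/\tau\quad\text{for }|x-1|\le\tau.$$

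Suppose that $p$ has degree at most $D$ and that $|p(x)|\le|x-1|+\tau$ on the interval. Put $q(x)=(p(x)-p(1))/(x-1)$. Then $|q|\le3$ where $|x-1|\ge\tau$. The derivative bound gives $\|q\|\le3+18c_0\|q\|$, so $\|q\|\le6$. Consequently,

$$\Big|\frac{p(1+\tau)+p(1-\tau)}2-p(1)\Big|=\frac\tau2\,|q(1+\tau)-q(1-\tau)|\le108c_0\tau.$$

By the Hahn–Banach and Riesz theorems, the linear functional on the left is represented, on polynomials of degree at most $D$, by a signed measure $\xi=\xi^+-\xi^-$ on $[x_-,x_+]$ with

$$\int(|x-1|+\tau)\,d|\xi|\le108c_0\tau.$$

The functional vanishes on constants, so $\xi^+$ and $\xi^-$ have equal mass. Let $X^{(0)}$ and $X^{(1)}$ have laws proportional to

$$\delta_1+\xi^+\qquad\text{and}\qquad\tfrac12(\delta_{1+\tau}+\delta_{1-\tau})+\xi^-,$$

respectively. They satisfy the two expectation bounds, and their first $D$ moments agree.

Let $y_0=\lambda(x_-+x_+)/2$. Checking $r\le1$ and $r>1$ separately shows that $(\lambda x-y_0)^2/y_0\le\lambda r^2=\ell$ on the interval. With respect to $\operatorname{Poi}(y_0)$, the densities of $\operatorname{Poi}(y)$ and $\operatorname{Poi}(y')$ have inner product $\exp((y-y_0)(y'-y_0)/y_0)$. Expanding the exponential, the squared $L^2$ distance between the two mixture densities is

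$$\sum_{i>D}\frac{\big[\mathbb E(\lambda X^{(0)}-y_0)^i-\mathbb E(\lambda X^{(1)}-y_0)^i\big]^2}{i!\,y_0^i}\le4\sum_{i>D}\frac{\ell^i}{i!}\le4e^{e\ell-D}\le4L^{-5}.$$

Total variation distance is at most half of the $L^2$ distance. ∎

Use the models of Section B.1 with $s=k=1$ and blocks $U_j=\{x_j,x_j'\}$ of two words. Let $\mathcal A$ contain all singletons. Then $|\mathcal X|\le2L$ and $|\mathcal D|\le2L$. Reserve $m'=\lfloor m/2\rfloor$ blocks for $\mu_+$ and another $m'$ for $\mu_-$.

A rule can ignore data, so we may increase $n$ until $\lambda=n/(4m')\ge1/\ell$. Take $\tau$ from Lemma C.3, and set $\alpha=\eta=\tau/8$.

On each block reserved for it, let a measure $\mu_\pm$ put mass $X_j/(8m')$ on $x_j$ and $1/(8m')$ on $x_j'$. The $X_j$ are independent. Under hypothesis $\theta$, they are copies of $X^{(1)}$ on the blocks of $\mu_\theta$, and of $X^{(0)}$ on the blocks of $\mu_{-\theta}$.

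On these blocks, take $w_{\pm j}=\min(X_j,1)/(4m')$. Then $J_\pm$ has mass $|X_j-1|/(8m')$ on the heavier word of the block, and the lighter word is an anchor. Ties are broken arbitrarily. Let $\bar J$ be uniform on the heavier words of the blocks of $\mu_\theta$. It satisfies $\bar J\le(2m/m')\bar P\le6\bar P$.

By Lemma C.3 and Markov's inequality, the model has type $\theta$ with probability at least $1-2\cdot10800c_0>0.97$. In that case $|\mu_\pm|\le1/2$, and each background class contaminates at most one target. So **A1**–**A3** hold with $(\beta,\gamma,b)=(1/2,1/3,2)$.

For each of the two targets $t\in T_\pm$, observe a Poisson process with intensity $2n(G_t+\mu_\pm)$. The count at $x_j$ is $\operatorname{Poi}(\lambda X_j)$, and the other counts do not depend on the $X_j$. By Lemma C.3, the laws of these observations under the two hypotheses are within total variation distance $2m'L^{-5/2}\le L^{-3/2}$.

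Given their number, the points of each process are i.i.d. from $Q_t$. There are at least $n$ of them, except with probability $e^{-cn}$, and this tends to zero as $L\to\infty$ because $n\ge4m'/\ell$. The background samples have a known law. We can therefore run any rule within this experiment.

Suppose a rule had $\mathcal E_1\le\alpha/60$ with probability at least $2/3$ in every model of either type. Lemma B.1(a) would give a test that is correct with probability at least $0.97\cdot\frac23-o(1)>0.6$ under each hypothesis. For large $L$, this contradicts the total variation bound.

Finally, in terms of the original $n$, we have $\alpha\ge c\min\big(1,\sqrt{L/(n\ell)}\big)$. ∎
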